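# One Identity Suffices: A Short Correctness Proof for the Corrected Edit-Distance SoftRegular Propagator

Claude

*Autonomous unpublished manuscript*

**Abstract** The edit-distance based SoftRegular constraint requires a cost variable to be at least the edit distance from a sequence of $n$ variables to the $n$-letter words of a regular language. He, Flener, and Pearson gave a quadratic-time propagator for it. They argued through five lemmas that it computes the cost measure, achieves domain consistency on the sequence, and achieves bounds consistency on the cost variable. We derive this theorem from one identity: the cost of an assignment is the minimum, over the paths of a digraph, of the path weight plus the number of variables whose values miss the labels of the path. Minimising this identity gives both the cost measure and the values to be pruned. The theorem is proved for their propagator with two index corrections, and a three-variable example shows that both are necessary. The proof also covers a banded version, which is faster when the cost is small.

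## 1 Introduction

In constraint programming (CP), an over-constrained problem is often handled by letting some constraints be violated at a price. A propagator for such a soft constraint must find the lowest price still attainable and remove the values that would make the price too high.

The Regular constraint (Pesant 2004) requires a sequence $X=\langle x_1,\dots,x_n\rangle$ to spell a word accepted by a deterministic finite automaton (DFA) $M$. Its edit-distance based softening, SoftRegular$(X,M,z)$ (van Hoeve et al. 2004, 2006), lets $X$ be within $z$ substitutions, insertions, and deletions of an accepted word of length $n$.

For example, suppose that three shifts must rotate, so that $M$ accepts $(\mathtt{ABC})^*$. The roster $\mathtt{CAB}$ differs from $\mathtt{ABC}$ in all three positions. Its cost is only 2, since one can delete the first letter and append a $\mathtt C$.

He et al. (2013) showed that the earlier flow network for this constraint can underestimate the cost, because it admits accepted words of the wrong length. They gave a dynamic programming propagator that counts the letters of the accepted word, and their Theorem 1 states that it is correct. Their argument has separate lemmas for the meaning of the table entries, the cost measure, the effect of fixing one variable, and the backward pass. A fifth lemma imports a consistency theorem for soft constraints.

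We prove the theorem from a single lemma. Each path through the table reads each variable exactly once and proposes a set of values for it. An assignment pays the weight of the path, plus one for each variable whose value is outside the proposed set. The variables can be chosen independently, so minimising this expression is immediate. The only result we cite in the proof is the description of the edit distance between two fixed words by alignments.

The remaining sections are as follows:

- Section 2 fixes the definitions.
- Section 3 presents the table as a labelled digraph.
- Section 4 shows by example that the original pseudocode needs two corrections.
- Section 5 states the corrected propagator, proves the theorem, and treats the complexity and the banded version.
- Section 6 compares the proof with earlier ones and credits the ideas it uses.
- Section 7 concludes, and Appendix A matches our pseudocode with the original.

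## 2 Background

We write $[\varphi]$ for 1 if $\varphi$ holds and 0 otherwise, and we set $\min\emptyset=\infty$.

### 2.1 The Constraint

Let $M=\langle Q,\Sigma,\delta,q_0,F\rangle$ be a DFA with $|\delta|=|Q|\cdot|\Sigma|$ transitions, and let $L_n$ be the set of its accepted words of length $n\ge1$. Each variable $x_i$ has a non-empty current domain $D_i\subseteq\Sigma$, and $\mathrm{dom}(z)$ is a non-empty finite set of natural numbers. An *assignment* is a word $a\in D_1\times\dots\times D_n$. Its *cost* is

$$\mathrm{cost}(a)=\min_{y\in L_n}\mathrm{ed}(a,y),$$

where $\mathrm{ed}$ is the edit distance. The *cost measure* is the least cost of an assignment.

A *solution* is an assignment $a$ together with a value $k\in\mathrm{dom}(z)$ such that $\mathrm{cost}(a)\le k$. Thus $z$ bounds the cost from above, as in the consistency conditions of He et al. (2013).

### 2.2 Consistency

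A variable is *domain consistent* if every value in its domain occurs in a solution. *Bounds consistency* asks this only of its least and greatest values, and lets the other variables range between their bounds. It is implied by domain consistency.

### 2.3 Alignments

An *alignment* is a lattice path from $(0,0)$ to $(n,n)$ with steps $(1,0)$, $(0,1)$, and $(1,1)$. Given words $a$ and $y$ of length $n$, a diagonal step into $(i,j)$ is *charged* $[a_i\ne y_j]$, and any other step is charged 1. Then $\mathrm{ed}(a,y)$ is the least total charge of an alignment (Wagner and Fischer 1974).

## 3 A Labelled Digraph Representation of the SoftRegular Constraint

The digraph $G$ has a node $(i,j,q)$ for all $0\le i,j\le n$ and $q\in Q$, and a sink $T$. Its source is $S=(0,0,q_0)$. Its arcs are listed below, for all indices in range. Different transitions give different arcs, even if these are parallel.

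| Kind | Arc | One for each | Weight $w$ | Label |
|---|---|---|---|---|
| copy | $(i-1,j-1,p)\to(i,j,q)$ | $\delta(p,\sigma)=q$ with $\sigma\in D_i$ | 0 | $\{\sigma\}$ |
| substitution | $(i-1,j-1,p)\to(i,j,q)$ | $\delta(p,\sigma)=q$ with $\sigma\notin D_i$ | 1 | $D_i$ |
| deletion | $(i-1,j,q)\to(i,j,q)$ | $q\in Q$ | 1 | $D_i$ |
| insertion | $(i,j-1,p)\to(i,j,q)$ | $\delta(p,\sigma)=q$ | 1 | none |
| final | $(n,n,q)\to T$ | $q\in F$ | 0 | none |

Listing the nodes lexicographically by $(i,j)$, with $T$ last, gives a topological order.

The letter $P$ always denotes a path from $S$ to $T$, and $w(P)$ is its weight. An arc *reads* $x_i$ if it raises the first coordinate from $i-1$ to $i$. Exactly one arc of $P$ reads $x_i$. We write $P_i$ for its label, which is a non-empty subset of $D_i$.

## 4 An Example of Incorrect Pruning

Let $M$ accept $(\mathtt{ABC})^*$, and take

$$n=3,\quad D_1=\{\mathtt B,\mathtt C\},\quad D_2=\{\mathtt A\},\quad D_3=\{\mathtt A,\mathtt B\},\quad \mathrm{dom}(z)=\{0,1,2\}.$$

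Here $L_3=\{\mathtt{ABC}\}$, and no letter of this word lies in the domain at its own position. A path of weight at most 2 must therefore have one deletion, one insertion, and two copies. There is exactly one such path:

$$\text{delete }x_1,\quad\text{copy }\mathtt A,\quad\text{copy }\mathtt B,\quad\text{insert }\mathtt C.$$

The solutions are $\mathtt{BAB}$ and $\mathtt{CAB}$, each with $z=2$.

Algorithm 1 of He et al. fills a table indexed by the nodes $(i,j,q)$. It then traces the lightest paths backwards, collecting in a set $s[i]$ the values of $x_i$ to keep. Read literally, it loses both solutions, for two reasons.

1. **The copy test uses the wrong variable.** Lines 8–11 and 30–35 use arc sets defined from $\mathrm{dom}(x_j)$, although the variable being read is $x_i$. In the example, each letter of $\mathtt{ABC}$ then costs 1, so the algorithm computes 3 and fails. The test must use $\mathrm{dom}(x_i)$.
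2. **The backward pass omits column 0.** The loop in line 29 stops at $j=1$, so deletions at the start of a path are never traced. In the example, even after the first correction, $s[1]$ stays empty and the domain of $x_1$ is wiped out. The deletion arcs with $j=0$ must be traced too.

Both corrections agree with the authors' prose description of the propagator. The theorem is false without either one, so we prove it with both.

## 5 The Corrected Propagator for the SoftRegular Constraint

### 5.1 Description of the Propagator

Algorithm 1 is the propagator of He et al. with these corrections, and with its loops over the kinds of arcs merged. An arc $e$ from $v'$ to $v$ is *tight* if $c[v']+w(e)=c[v]<\infty$.

**Algorithm 1** The corrected propagator for SoftRegular$(X,M,z)$

```
 1  c[S] ← 0
 2  for each node v ≠ S, in topological order:
 3      c[v] ← min { c[v'] + w(e) : e is an arc from v' to v }
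 4  u ← c[T]
 5  if u > max dom(z) then return fail
 6  remove from dom(z) the values below u
 7  if u < max dom(z) then return succeed
 8  mark T;  s[i] ← ∅ for all i
 9  for each node v, in reverse topological order, if v is marked:
10      for each tight arc e from some v' to v:
11          mark v';  if e reads x_i then s[i] ← s[i] ∪ label(e)
12  dom(x_i) ← s[i] for all i;  return succeed
```

### 5.2 Correctness of the Propagator

**Lemma 1** *Every assignment $a$ satisfies*

$$\mathrm{cost}(a)=\min_P\Big(w(P)+\sum_{i=1}^n[a_i\notin P_i]\Big).\tag{1}$$

*Proof:* The coordinates $(i,j)$ along $P$ form an alignment, and the transitions along $P$ spell a word $y\in L_n$. Every alignment and every $y\in L_n$ arise together in this way: follow the alignment, taking the next transition of the run on $y$ whenever $j$ increases. So it suffices to check that the expression in parentheses is the charge of this alignment for $a$ and $y$.

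A copy arc that reads $x_i$ with letter $\sigma$ contributes $0+[a_i\notin\{\sigma\}]$, which is its charge. Every other non-final arc contributes exactly 1, because its label, if any, is the whole domain. Its charge is also 1; for a substitution this holds because $a_i\in D_i$ and $\sigma\notin D_i$. ∎

**Theorem 1** *Algorithm 1 computes the cost measure $u$. It fails if there is no solution, and otherwise removes exactly the values that occur in no solution. Hence it achieves domain consistency on $X$ and bounds consistency (indeed domain consistency) on $z$.*

*Proof:* **The two passes.** By induction along the topological order, $c[v]$ is the least weight of a path from $S$ to $v$. Thus $u=\min_P w(P)$. If $u=\infty$, then all costs are infinite by (1), and line 5 rightly fails. Assume that $u$ is finite.

Along each arc of a path $P$, the value $c$ rises by at most the weight of the arc. So $w(P)=u$ if and only if all arcs of $P$ are tight. The backward pass visits exactly the tight arcs that can be continued to $T$ by tight arcs. Each of these also extends back to $S$ by tight arcs, since line 3 gives a tight incoming arc to every node $v\ne S$ with $c[v]<\infty$. The pass therefore computes

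$$s[i]=\bigcup_{P:\ w(P)=u}P_i .$$

We use this notation also when the pass is skipped.

**Minimising (1).** For a fixed $P$, we can make every term of the sum vanish by choosing each $a_h$ in $P_h$. If $a_i=t$ is prescribed, where $t\in D_i$, we can still do so for all $h\ne i$. Exchanging the minima over $a$ and $P$ gives

$$\min_a\mathrm{cost}(a)=u,\qquad 
\min_{a:\ a_i=t}\mathrm{cost}(a)=\min_P\big(w(P)+[t\notin P_i]\big)=u+\big[t\notin s[i]\big].\tag{2}$$

The last equality holds because a path of weight other than $u$ has weight at least $u+1$.

**The pruning.** By (2), $u$ is the cost measure, and a value $k$ of $z$ occurs in a solution if and only if $k\ge u$. This justifies lines 5 and 6. Also by (2), a value $t$ of $x_i$ occurs in a solution if and only if $u+[t\notin s[i]]\le\max\mathrm{dom}(z)$. This holds for every $t$ when $u<\max\mathrm{dom}(z)$, and exactly for $t\in s[i]$ when $u=\max\mathrm{dom}(z)$, which justifies lines 7 and 12. No solution is lost, so every remaining value occurs in a solution within the new domains. ∎

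### 5.3 Complexity of the Propagator

At each of the $(n+1)^2$ positions $(i,j)$ there are $O(|\delta|)$ incoming arcs, which are generated from $\delta$ when needed. Store $D_i$ and $s[i]$ as bit vectors, and record the addition of the whole label $D_i$ by a flag. Each pass then spends constant time per arc.

The propagator thus takes $O(n^2|\delta|)$ time and $O(n^2|Q|+n|\Sigma|+|\delta|)$ space. This is within the bounds of He et al., namely $O(n^2|\delta|)$ time and $O(n|\delta|+n^2|Q|)$ space.

### 5.4 Revisiting the Example of Section 4

The unique lightest path has weight $u=2$ and labels $P_1=\{\mathtt B,\mathtt C\}$, $P_2=\{\mathtt A\}$, and $P_3=\{\mathtt B\}$. Algorithm 1 reduces $\mathrm{dom}(z)$ to $\{2\}$ and removes $\mathtt A$ from the domain of $x_3$. Exactly the two solutions remain.

### 5.5 A Banded Propagator

He et al. accelerate their propagator with the doubling band of Ukkonen (1985). Let $G_k$ be the subgraph of $G$ induced by $T$ and the nodes with $|i-j|\le k$. Let $u_k$ be the value that lines 1–4 compute on $G_k$.

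The *banded propagator* computes $u_k$ for $k=1,2,4,\dots$. As soon as $u_k\le k$, it runs lines 5–12 on $G_k$ with $u_k$ in place of $u$. If instead $u_k>k\ge\min(n,\max\mathrm{dom}(z))$, it fails.

**Corollary 1** *The banded propagator fails on the same inputs as Algorithm 1, and otherwise returns the same cost measure and domains. It takes $O((m+1)\,n\,|\delta|)$ time, where $m=\min(u,n,\max\mathrm{dom}(z))$.*

*Proof:* Only arcs of weight 1 change $i-j$, and they change it by 1. So $G_k$ contains every path of weight at most $k$. Hence $u_k\le k$ if and only if $u\le k$. In that case $G_k$ and $G$ have the same lightest paths, and the two passes give the same $u$ and $s[i]$.

If the other stopping rule applies, then $u>\min(n,\max\mathrm{dom}(z))$. A finite cost is at most $n$, so $u>\max\mathrm{dom}(z)$ and failure is correct.

The loop stops at the first $k\ge m$, which is at most $2m+1$. A round takes $O(kn|\delta|)$ time, and these times form a geometric series. ∎

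The stopping rule differs from that of Algorithm 3 of He et al., which stops once the banded value exceeds $\max\mathrm{dom}(z)$. That test is unsafe, because a banded value is only an upper bound on $u$. In the example of Section 4, their first band gives 3 while $u=2$.

## 6 Other Proofs

### 6.1 The Original Proof

He et al. interpret each table entry as an edit distance between prefixes, by a four-case induction (their Lemmas 3 and 4). They show by a separate argument that fixing a variable raises the cost by at most one (their Lemma 2, in the manner of Zanarini et al. 2006). They analyse the backward pass in four more cases (their Lemma 5), and they import a consistency criterion from van Hoeve et al. (2006) (their Lemma 1).

Here the first half of (2) replaces their Lemmas 3 and 4, and the second half replaces their Lemmas 2 and 5. No consistency criterion is needed, because (2) gives the exact least cost for every value. The table entries need no meaning beyond being distances in a digraph.

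### 6.2 Reductions to Other Propagators

He et al. also describe two reductions. One unrolls $M$ to length $n$ and applies the flow-based propagator of van Hoeve et al. (2006). The other encodes the problem as a weighted grammar and applies the propagator of Katsirelos et al. (2008). Katsirelos et al. (2009) use weighted linear grammars in a similar way for the conjunction of edit-distance and Regular constraints. Each route needs the correctness of both an encoding and a general propagator, and each yields a different algorithm.

### 6.3 Shortest Paths in a Product

Computing the edit distance to an automaton by shortest paths in a product is classical (Wagner 1974; Myers and Miller 1989; Mohri 2003). Lemma 1 of Allauzen and Mohri (2009) is the closest statement to ours, and the first paragraph of our proof of Lemma 1 is that standard correspondence. Filtering values by the paths that support them is due to Pesant (2004) and, with costs, to van Hoeve et al. (2004) and Demassey et al. (2006).

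Combining these ideas directly gives a propagator with a substitution arc for every pair of a value and a transition, and with distance tables in both directions. To reach the theorem about Algorithm 1 from there, one must justify merging these arcs, and then justify looking only at the lightest paths. Identity (1) does both at once, since it keeps the dependence on the assignment exact on the merged digraph. The algorithm and its labels are those of He et al. Our contribution is this identity and the deduction of the whole theorem from it, together with the corrections.

## 7 Conclusion

With two index corrections, the propagator of He et al. computes the cost measure and removes exactly the values that occur in no solution, within the original time and space bounds. The reason is that each path reads each variable once, so that its cost for an assignment splits into a weight and independent zero-one penalties.

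## Appendix A: Correspondence with the Original Pseudocode

Line, lemma, and algorithm numbers for He et al. refer to the manuscript version of their paper, whose running head also names W.M. Zhang. Their lines 4–16 are our lines 1–4, their lines 17–22 are our lines 5–7, and their lines 23–44 are our lines 8–12. Apart from the corrections of Section 4, the differences are notational.

- **Reachability.** They use only the cells whose state is reachable from $q_0$ by exactly $j$ transitions. These are the nodes where our $c$ is finite.
- **Initialisation.** On these cells $c[i,j,q]\le\max(i,j)\le n$, so their initial value $n$ has the same effect as $\infty$. Their boundary values $i$ and $j$ are those produced by our line 3.
- **The sink.** Their minimum over the accepting states is our $c[T]$, and their matrix $r$ holds our marks.
- **Parallel transitions.** They merge parallel arcs and drop a substitution arc that is parallel to a copy arc. Such an arc is never tight, so keeping it changes nothing. In their line 32, a merged copy arc from state $p$ to state $q$ is understood to supply every $\sigma\in D_i$ with $\delta(p,\sigma)=q$.
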